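# The Price of Not Knowing the Best Arm's Variation in Label Efficient Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a label efficient bandit, a learner plays one of $K$ arms for $T$ rounds and may look at its own loss only $n$ times. Mitra and Gopalan obtained regret $\widetilde O(\sqrt{KQ^*T/n})$, up to additive terms, where $Q^*$ is the quadratic variation of the best arm. Their algorithm must be told $Q^*$. We determine which bounds in $Q^*$ can be guaranteed without this knowledge. Against adaptive adversaries, four explicit conditions characterize the attainable bounds of at most linear growth, up to universal constants and for all $K\le n\le T$. It follows that ignorance of $Q^*$ multiplies the rate $\sqrt{KQ^*T/n}+KT/n$ by
$$\Theta\left(1+\sqrt{\log\Big(1+\log\frac nK\Big)}+\sqrt{\frac{\log (n/K)}{K}}+\Big(\frac{n^3}{KT^2}\Big)^{1/4}\right).$$
Adaptation is therefore nearly free up to $n=K^{1/3}T^{2/3}$ labels and polynomially expensive beyond. All terms except possibly the iterated logarithm are also necessary against oblivious adversaries.

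## 1 Introduction

Worst-case regret bounds take no account of regularity in the losses, and much work replaces the horizon in these bounds by a measure of variation. For bandits, Hazan and Kale (2011) and Bubeck et al. (2018) use the total quadratic variation of all arms. Steinhardt and Liang (2014), for experts, and Wei and Luo (2018), for bandits, use only the variation $Q^*$ of the best arm. Mitra and Gopalan (2019) carry these bounds to label efficient games (Cesa-Bianchi et al., 2005; Audibert and Bubeck, 2010), in which observations are rationed.

These $Q^*$ bounds need a learning rate tuned to $Q^*$, and both Wei and Luo and Mitra and Gopalan ask whether this can be avoided. Chen et al. (2021) showed that it can with full information, at a logarithmic cost. They also observed that a bandit analogue of their bound would contradict a lower bound of Bubeck et al. (2017). The underlying obstruction appears in Lattimore (2015): regret $B$ against one arm forces regret $\Omega(KT/B)$ against another. A label budget changes this trade-off, because it raises the regret that even an informed learner must accept.

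We work out the trade-off for every budget. The contributions are as follows.

1. We give an algorithm that attains a prescribed bound $R(Q^*)$ of at most linear growth, up to a constant factor, whenever $R$ satisfies four conditions (Theorem 2).
2. We show that all four conditions are necessary against adaptive adversaries, and three of them against oblivious ones (Theorem 4). The fourth is an integral test of the kind found in the law of the iterated logarithm. It comes from an adversary that slows down whichever arms have looked good to the learner.
3. We deduce the price of not knowing $Q^*$, with its transition at $n=K^{1/3}T^{2/3}$. We also find the best possible form of Mitra and Gopalan's bound for a fixed learning rate (Section 5).

**Problem Setup and Notation.** Let $2\le K\le n\le T$. In round $t$ the adversary picks $\ell_t\in[0,1]^K$. At the same time the learner picks an arm $i_t$ and decides whether to query it. A query reveals $\ell_{t,i_t}$, and at most $n$ queries are allowed. An *oblivious* adversary fixes all losses in advance. An *adaptive* adversary may randomize and may use the past plays and queries. Put
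$$\mathrm{Reg}_i=\mathbb E\sum_{t=1}^T(\ell_{t,i_t}-\ell_{t,i}),\qquad Q_i=\min_{\mu}\sum_{t=1}^T(\ell_{t,i}-\mu)^2 .$$

A *profile* is a nondecreasing function $R:[0,T]\to(0,\infty)$. A strategy *attains* $R$ if $\mathrm{Reg}_i\le R(q)$ whenever, almost surely, $i$ is a best arm and $Q_i\le q$. Against oblivious adversaries, this says that the expected regret is at most $R(Q^*)$ on every sequence. For a profile $R$ we write
$$B=R(0),\qquad H(q)=\frac{nR(q)^2}{KqT}.$$
Thus $\sqrt{H(q)}$ is the ratio of $R(q)$ to $\sqrt{KqT/n}$. Logarithms are natural, and all implied constants are universal.

## 2 Key Ideas and Algorithms

**Levels.** Each arm climbs through levels $j=0,1,\dots$, and its regret allowance $Z_j$ doubles at each step. An arm moves up when it has shown too much variation, or when its weight has fallen by a constant factor. In the first case it is entitled to a larger allowance. In the second, the learner has built a lead over the arm which pays for the next level. This use of negative regret is related to the increasing learning rates of Agarwal et al. (2017).

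Within a level we use optimistic messages and second order corrections, as in Wei and Luo (2018), with a multiplicative update in the style of Prod (Cesa-Bianchi et al., 2007). A moving average replaces reservoir sampling.

**Uneven Queries.** Mitra and Gopalan query each play with the same probability $n/T$, so most exploratory plays go unobserved. We query an arm more often, relative to its weight, when that weight is small.

**A Shared Bank.** A noisy arm must supply a good deal of evidence before it can safely be played often. Collecting that evidence separately for each arm is expensive. Instead, all arms contribute their gains to one bank $W$, which multiplies their weights. This follows the separation of direction from magnitude in coin-betting methods (Cutkosky and Orabona, 2018). Two prices are then needed: $\lambda$ normalizes the distribution of plays, and $\nu$ enforces the query rate.

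### 2.1 Main Algorithm

Let $\epsilon=n/(4T)$. Given $Z_0>0$, let $Z_j=2^jZ_0$, and let $J\ge0$ be least with $Z_J\ge T$. A *schedule* assigns positive numbers $\theta_j,\kappa_j$ to each level $j<J$. It is *admissible* if
$$\theta_j\le\frac1{2000},\qquad \sum_{j<J}\frac{\epsilon}{\kappa_j}\le1,\qquad \epsilon\theta_jZ_j\ge K\log\frac{\kappa_j}{\epsilon}+6K+j. \tag{1}$$
In particular $\kappa_j\ge\epsilon$. Define
$$\pi_j(u)=\min\Big\{\kappa_ju,\ \epsilon\Big(u+\frac1K\Big)\Big\},\quad D_j(u)=\int_u^\infty\frac{dv}{v\,\pi_j(v)},\quad r_j=\frac1{\kappa_j\theta_jZ_j},\quad \gamma_j=\frac1{11\theta_jZ_j}.$$
An arm subscript on any of these quantities refers to that arm's current level. Sums over arms omit retired arms.

**Algorithm 1.** Set $W=Z_0$ and let all arms enter level $0$. An arm entering a level $j<J$ receives weight $x_i=r_j$, message $m_i=1/2$ and counter $A_i=0$. An arm entering level $J$ is retired. In each round:

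1. Find $\lambda\in\mathbb R$, $\nu\ge0$ and $u_i>0$ such that
$$D_i(u_i)=D_i(x_i)+\theta_i(m_i-\lambda)+\nu,\qquad \sum_iu_i\le1,\qquad \nu\Big(1-\sum_iu_i\Big)=0,$$
and such that $\sum_ip_i=1$, where
$$W^+=W\exp\Big(\epsilon\sum_i\theta_iu_i(\lambda-m_i)\Big),\qquad p_i=(\kappa_i+\epsilon\theta_iW^+)u_i .$$
2. Write $\pi_i=\pi_i(u_i)$. Play $i_t\sim p$ and query it with probability $\pi_{i_t}/p_{i_t}$.
3. Let $e_i=\ell_{t,i}-m_i$ if arm $i$ was queried, and $e_i=0$ otherwise. Set
$$y_i=\theta_ie_i,\qquad \tilde\ell_i=m_i+e_i/\pi_i,\qquad a_i=3\theta_ie_i^2/\pi_i .$$
4. Update $x_i\leftarrow u_i(1-y_i-y_i^2)$, $\ A_i\leftarrow A_i+a_i$ and $W\leftarrow W^+\big(1-\epsilon\sum_iu_iy_i/\pi_i\big)$.
5. Call the round *low* for arm $i$ if $u_i<r_i/11$. If the round is low or $A_i>Z_i$, arm $i$ enters the next level. Otherwise set $m_i\leftarrow m_i+\gamma_ie_i/\pi_i$.

After the $n$th query, or once all arms have retired, the algorithm halts and plays arbitrarily. Appendix A shows that step 1 always has a solution.

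## 3 Results and Analysis

We first state a bound for any admissible schedule. All proofs are in the appendices.

**Lemma 1.** *Run Algorithm 1 with an admissible schedule against an adaptive adversary. Suppose that $Q_i\le q$ almost surely, and that $k\le J$ satisfies $\theta_jq\le Z_j/2000$ for all $k\le j<J$. Then*
$$\mathrm{Reg}_i\le12Z_k+6K\sum_{j<J}\frac1{\theta_j}+\frac{2T}n .$$

For a profile $R$ and a constant $c\in(0,1]$, consider the conditions
$$B\ge c\,\frac{KT}n, \tag{C1}$$
$$B\ge c\,K\int_0^T\frac{dq}{R(q)}, \tag{C2}$$
$$H(q)\ge c\Big(1+\frac1K\log\frac{R(q)}B\Big)\quad\text{for all }q\in(0,T], \tag{C3}$$
$$\int_0^Te^{-H(q)/c}\,\frac{dq}q\le1. \tag{C4}$$

Condition (C1) is the cost of finding a constant arm with $n$ labels. Condition (C2) is the cost of exploring noisy arms when a constant arm is best. Condition (C3) is the cost of finding a good noisy arm and becoming confident enough to play it. Condition (C4) is the cost of sharing the labels among many scales of variation.

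**Theorem 2.** *Suppose that $R$ satisfies (C1)–(C4) with $c=1$. There is a schedule, depending only on $R,K,n,T$, for which Algorithm 1 has the following guarantee against adaptive adversaries. For every arm $i$ and every $q\in[0,T]$ such that $Q_i\le q$ almost surely,*
$$\mathrm{Reg}_i=O\big(R(q)+K\log(1+T/B)\big).$$
*If $R(q)\le B+q$ for all $q$, the logarithmic term can be dropped.*

Arm $i$ need not be a best arm here. We call profiles with $R(q)\le B+q$ *at most linear*.

## 4 Lower Bounds

The main step shows that no strategy can stay close to $\sqrt{KqT/n}$ at many scales of $q$ at once.

**Lemma 3.** *There is a universal $c_1>0$ with the following property. Suppose that $R$ is attained against adaptive adversaries. If $q_1,\dots,q_m\in(0,T]$ satisfy $q_{k+1}\ge81q_k$, then $\max_kH(q_k)\ge c_1\log(m+1)$.*

A bandit algorithm normally saves labels by concentrating them on arms that look promising. The adversary in Lemma 3 removes this advantage. It tracks the learner's likelihood ratio $\Lambda$ for the hypothesis that an arm is good, and lets that arm fluctuate only with probability $1/(1+\Lambda)$. This cancels the factor $\Lambda$ in the change of measure, so the good arm yields no more informative samples than the number of queries spent on a typical bad one. With $m$ scales, there is time to keep this up until $\Lambda$ reaches about $m$.

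**Theorem 4.** *There is a universal $c>0$ such that every profile attained against oblivious adversaries satisfies (C1)–(C3). Every profile attained against adaptive adversaries also satisfies (C4).*

The proof of (C2) repeats the construction of Lattimore (2015) over successive scales. The logarithm in (C3) parallels the cost of favouring one expert under full information (Even-Dar et al., 2008; Koolen, 2013). Single-scale lower bounds in terms of variation appear in Gerchinovitz and Lattimore (2016) and in Mitra and Gopalan (2019).

If $R$ satisfies the conditions with constant $c$, then $R/c$ satisfies them with constant $1$. If $R$ is also at most linear, (C2) gives $K\log(1+T/B)\le B/c$. Theorems 2 and 4 therefore characterize, up to a universal factor, the at most linear profiles attainable against adaptive adversaries.

## 5 Tuned and Parameter-Free Bounds

Let $M(q)=\sqrt{KqT/n}+KT/n$. This is essentially the rate of a learner who knows the variation.

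**Corollary 5.** *If the learner is told a bound $q_0\le T$ on $Q^*$, the minimax regret against either kind of adversary is $\Omega(M(q_0))$ and $O(M(q_0)+K\log T)$.*

The two bounds match when $n\le T/\log T$. The leading term has no logarithm, whereas the tuned bounds of Wei and Luo and of Mitra and Gopalan carry a factor $\sqrt{\log T}$. Zhang (2026) removed the corresponding factor from small-loss bounds for ordinary bandits.

Define the *price of adaptivity* as the infimum of those $\rho$ for which one strategy attains the whole profile $\rho M$.

**Corollary 6.** *Against adaptive adversaries, the price of adaptivity is*
$$\Theta\left(1+\sqrt{\log\Big(1+\log\frac nK\Big)}+\sqrt{\frac{\log (n/K)}{K}}+\Big(\frac{n^3}{KT^2}\Big)^{1/4}\right).$$
*Against oblivious adversaries the same upper bound holds, and the lower bound holds with the second term omitted.*

For example, fix $K$ and let $n=T^\beta$ with $0<\beta\le1$. Against either kind of adversary, the price is $\Theta(\sqrt{\log T})$ for $\beta\le2/3$ and $\Theta(T^{(3\beta-2)/4})$ for $\beta>2/3$.

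Theorem 6 of Mitra and Gopalan bounds the regret at a fixed learning rate $\eta\le1/(162K)$ by
$$\frac K\eta\cdot\frac Tn\cdot\log T+18\eta Q^*+K\log^2T .$$
The product of $T/n$ and the logarithm can be replaced by a sum, and no algorithm does better.

**Corollary 7.** *Let $\sqrt{K/n}\le\eta\le1$. Against either kind of adversary, the infimum of those $B$ for which $B+\eta q$ is attainable is*
$$\Theta\left(\frac K\eta\Big(\frac Tn+\log\Big(1+\frac{\eta^2T}K\Big)\Big)\right).$$

## 6 Conclusion

Whether the $Q^*$ bound for label efficient bandits can be made parameter-free depends on the budget, and the threshold is $n=K^{1/3}T^{2/3}$. Two questions remain. We have not shown that (C4) is necessary against oblivious adversaries, which leaves a gap of at most $O(\sqrt{\log\log n})$ in the price for that model. We have also not determined when the additive logarithmic term in Theorem 2 is needed for profiles of faster than linear growth.

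## Appendix A. Upper Bound Proofs

We drop subscripts when the arm and level are fixed. A prime denotes a value after its update in the current round, before any change of level.

**Basic estimates.** By (1), $\kappa r=1/(\theta Z)\le\epsilon/K$. Hence $\pi(u)=\kappa u$ for $u\le r$, and $\pi\ge\gamma$ in every round that is not low. The message update is therefore a convex combination, so $m\in[0,1]$ and $|y|\le\theta$. Also $\pi(u)\ge\epsilon u$ for all $u$.

Bounding $1/\pi$ by the sum of the reciprocals of its two branches gives
$$\frac1{\kappa u}\le D(u)\le\frac1{\kappa u}+\frac K\epsilon\log\Big(1+\frac1{Ku}\Big)\le\frac2{\kappa u}+\frac K\epsilon\log\frac\kappa\epsilon .$$
The last step uses $1+\frac1{Ku}\le\frac\kappa\epsilon\big(1+\frac{\epsilon}{K\kappa u}\big)$. By (1), the final term is at most $\theta Z=1/(\kappa r)$. Thus
$$\frac1{\kappa u}\le D(u)\le\frac3{\kappa u}\qquad\text{for }u\le r. \tag{2}$$

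**Step 1 has a solution.** Each $D_i$ is a decreasing bijection of $(0,\infty)$. For every $\lambda$ there is therefore a unique real $\nu^*(\lambda)$ that makes $\sum_iu_i=1$. It is continuous in $\lambda$ and tends to $\pm\infty$ with $\lambda$. Take $\nu=\max\{\nu^*,0\}$.

As $\lambda\to-\infty$, we have $u_i\to0$ and $W^+\le W$, so $\sum_ip_i\to0$. As $\lambda\to\infty$, we have $\sum_iu_i=1$ and $W^+\to\infty$, so $\sum_ip_i\to\infty$. By continuity a solution exists, and we take the smallest. These limits are uniform over compact sets of states. By induction on $t$, all the random variables below are bounded.

For each unretired arm and each round, define
$$g_i=u_i\big(\theta_i(\lambda-m_i)-\nu\big)-\frac{u_i}{\pi_i}(y_i+y_i^2).$$

**Lemma 8.** *In every round,*
$$D(x')-D(x)\le\theta(\tilde\ell-\lambda+a)+\nu. \tag{3}$$
*Over any initial segment of the rounds that an arm spends in level $j$, we have $\sum g\ge-6/\kappa_j$.*

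**Proof.** Since $\pi(u)/u$ is nonincreasing, $\pi(uv)\ge v\pi(u)$ for $v\le1$ and $\pi(uv)\le v\pi(u)$ for $v\ge1$. So, for $z=y+y^2$ of either sign,
$$D(x')-D(u)=\int_{1-z}^1\frac{dv}{v\,\pi(uv)}\le\frac{z}{(1-z)\pi(u)}\le\frac{y+3y^2}{\pi(u)} .$$
Adding the equation in step 1 gives (3).

Let $U$ be an antiderivative of $1/\pi$. It is increasing and concave. Whichever of $x,u$ is larger,
$$U(u)-U(x)\le u\int_x^u\frac{dv}{v\pi(v)}=u\big(\theta(\lambda-m)-\nu\big).$$
Concavity gives $U(x')-U(u)\le-u(y+y^2)/\pi(u)$. Hence $g\ge U(x')-U(x)$.

After a round that is not low, $x'\ge r/12$. These rounds therefore contribute in total at least $U(r/12)-U(r)=-(\log12)/\kappa$. A level has at most one low round, which is its last. In that round, (2) gives $g\ge-uD(u)-2\theta/\kappa\ge-3.1/\kappa$. Finally, $\log12+3.1<6$. ∎

**Lemma 9.** *Let $W_s$ be the bank after a round $s$ in which the algorithm runs. Then*
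$$\sum_{t\le s}\big(\langle p_t,\tilde\ell_t\rangle-\lambda_t\big)\le Z_0-W_s+6K\sum_{j<J}\frac1{\theta_j},\qquad W_s\ge Z_0\exp\Big(\epsilon\sum_{t\le s}\nu_t-6K\Big).$$

**Proof.** Split $p_i$ into its two summands. Since $g_i\le\theta_iu_i(\lambda-\tilde\ell_i)$, Lemma 8 shows that the terms $\kappa_iu_i(\tilde\ell_i-\lambda)$ sum to at most $6/\theta_j$ for each arm and level. For the other summand, the inequality $1-e^{-z}\le z$ and step 4 give
$$W'-W\le\sum_i\epsilon\theta_iW^+u_i(\lambda-\tilde\ell_i).$$
Summing over rounds proves the first claim.

At most one $y_i$ is nonzero, and $\epsilon u_i/\pi_i\le1$. Using $\log(1-z)\ge-z-z^2$ for $|z|\le1/2$, we get
$$\log\frac{W'}W\ge\epsilon\sum_i(g_i+\nu u_i)=\epsilon\nu+\epsilon\sum_ig_i .$$
By Lemma 8 and (1), the last term sums over rounds to at least $-6K\sum_j\epsilon/\kappa_j\ge-6K$. ∎

Now fix an arm $i$ with $Q_i\le q$ almost surely. Let $P_j$ be the probability that it enters level $j$. Let $A^{(j)}$ be the final value of its counter in that level, or $0$ if it never enters. Write $\mathbb E_t$ for expectation given the past and $\ell_t$. Then $\mathbb E_t\tilde\ell=\ell$ and $\mathbb E_ta=3\theta(\ell-m)^2$.

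**Lemma 10.** *For every $j<J$, $\mathbb EA^{(j)}\le2Z_j$. If $\theta_jq\le Z_j/2000$, then $\mathbb EA^{(j)}\le Z_jP_j/11$.*

**Proof.** Condition on the history at entry into the level. Whether a round is low is determined before it is played, so the low round contributes at most $3\theta$ in expectation. Any other round contributes at most $3\theta/\gamma=33\theta^2Z$. The counter is at most $Z$ before the last round. Since $\theta Z\ge1$, the first claim follows.

For the second claim, all sums run over the rounds of the level that are not low. For the analysis, apply the message update in the last such round as well. Let $\bar m$ start at $1/2$ and follow $\bar m'=\bar m+\gamma(\ell-\bar m)$. Put $\phi=m-\bar m$ and $\psi=\ell-\bar m$.

Let $\mu$ be the arm's average loss over the whole game. By convexity,
$$(\bar m'-\mu)^2\le(1-\gamma)(\bar m-\mu)^2+\gamma(\ell-\mu)^2 .$$
So almost surely $\sum(\bar m-\mu)^2\le q+1/\gamma$, and hence $\sum\psi^2\le4q+2/\gamma$.

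The actual update is $m'=m+w(\ell-m)$, where $w\in[0,1]$ has conditional mean $\gamma$. Thus $\phi'=(1-\gamma)\phi+(w-\gamma)(\ell-m)$. Using $(\ell-m)^2\le\frac32\phi^2+3\psi^2$,
$$\mathbb E_t(\phi')^2\le(1-\gamma)^2\phi^2+\gamma(1-\gamma)(\ell-m)^2\le(1-\gamma/2)\phi^2+3\gamma\psi^2 .$$
Since $\phi$ starts at $0$, summing gives $\mathbb E\sum\phi^2\le6\,\mathbb E\sum\psi^2$. Therefore $\mathbb E\sum(\ell-m)^2\le48q+24/\gamma$. Including the low round, the conditional mean of the counter is at most
$$3\theta(48q+264\theta Z+1)\le144\theta q+795\theta^2Z\le Z/11.\qquad∎$$

**Proof of Lemma 1.** The case $J=0$ is trivial, so assume $J\ge1$.

Each round has query probability at most $\sum_i\pi_i\le2\epsilon$. The number $N$ of queries therefore satisfies $\mathbb E2^N\le e^{n/2}$, so $\mathbb P(N\ge n)\le(\sqrt e/2)^n\le2/n$. Let $s$ be the last round in which the algorithm runs with arm $i$ unretired. The event $\{t\le s\}$ is determined before round $t$, so
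$$\mathrm{Reg}_i\le\mathbb E\sum_{t\le s}\big(\langle p_t,\tilde\ell_t\rangle-\tilde\ell_{t,i}\big)+TP_J+\frac{2T}n. \tag{4}$$

Let $F_j$ be the event that arm $i$ leaves level $j$ in a low round. By (2), $D(r)/\theta\le3Z$. On $F_j$ the final weight is at most $r/10$, so its value of $D/\theta$ is at least $10Z$. Summing (3) over the level gives
$$\sum_{t\text{ in level }j}(\lambda_t-\tilde\ell_{t,i})\le3Z_j+A^{(j)}-10Z_j\mathbf 1_{F_j}+\frac1{\theta_j}\sum_{t\text{ in level }j}\nu_t. \tag{5}$$

The bank pays for the terms in $\nu$. Let $L$ be the last level below $J$ that arm $i$ enters. For $j\le L$, (1) gives
$$\frac1{\epsilon\theta_j}\le\frac{Z_j}{6K+j}\le\frac{Z_L}{6K+L}.$$
Write $\epsilon\sum_{t\le s}\nu_t=6K+L+z$. The terms in $\nu$ then total at most $Z_L(1+\max\{z,0\})$. By Lemma 9, $W_s\ge Z_0e^{L+z}\ge Z_Le^z$. So these terms exceed $W_s$ by at most $Z_L$.

Set $Y_j=4Z_j+A^{(j)}-10Z_j\mathbf 1_{F_j}$ if level $j$ is entered, and $Y_j=0$ otherwise. By (5) and Lemma 9, the sum in (4) is at most
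$$Z_0+6K\sum_{j<J}\frac1{\theta_j}+\sum_{j<J}Y_j .$$

For $j<k$, Lemma 10 gives $\mathbb EY_j\le6Z_j$. These levels contribute at most $6Z_k$.

For $j\ge k$, Lemma 10 and Markov's inequality give $\mathbb P(A^{(j)}>Z_j)\le P_j/11$. Hence $\mathbb P(F_j)\ge P_{j+1}-P_j/11$, and
$$\mathbb EY_j\le\Big(4+\frac1{11}+\frac{10}{11}\Big)Z_jP_j-10Z_jP_{j+1}=5Z_jP_j-5Z_{j+1}P_{j+1}.$$
These levels contribute at most $5Z_k-5Z_JP_J$. Since $Z_J\ge T$, the negative term absorbs $TP_J$ in (4). ∎

**Proof of Theorem 2.** Let $R_j=2^jB$ and $q_j=\sup\{q\in[0,T]:R(q)\le R_j\}$. Let $H_j=nR_j^2/(Kq_jT)$, with $H_j=\infty$ if $q_j=0$, and let $h_j=\min\{2^j,H_j\}$. Choose
$$Z_j=144000\,R_j,\qquad \theta_j=\frac{Z_j}{2000\max\{q_j,Z_j\}},\qquad \kappa_j=\epsilon e^{6h_j}.$$
The first part of (1) is immediate.

For the third part, take $0<q<q_j$ and write $R(q)=vB$ with $1\le v\le2^j$. By (C3),
$$\frac{nR_j^2}{KqT}\ge\Big(\frac{2^j}v\Big)^2\Big(1+\frac{\log v}K\Big)\ge1+\frac{j\log2}K .$$
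So $H_j\ge1$ and $Kh_j\ge(K+j)/2$. By (C1),
$$\epsilon\theta_jZ_j=\frac n{8000T}\min\Big\{Z_j,\frac{Z_j^2}{q_j}\Big\}\ge18Kh_j\ge6Kh_j+6K+j .$$

For the second part, restricting the integral below to $(q_j/e,q_j)$ shows that
$$e^{-6H_j}\le e^{-3}\int_0^{q_j}\exp\Big(-\frac{nR_j^2}{KqT}\Big)\frac{dq}q .$$
For fixed $q$, the indices with $q<q_j$ have $R_j\ge R(q)$. Their exponentials sum to at most $\sum_{l\ge0}e^{-4^lH(q)}\le2e^{-H(q)}$. By (C4),
$$\sum_j\frac\epsilon{\kappa_j}\le\sum_je^{-6\cdot2^j}+2e^{-3}<1 .$$
The schedule is therefore admissible.

Next,
$$\sum_j\frac{q_j}{R_j}=\int_0^T\sum_{j:R_j\ge R(q)}\frac1{R_j}\,dq\le2\int_0^T\frac{dq}{R(q)},\qquad J\le\log_2(1+T/B).$$
With (C2), this gives $K\sum_{j<J}1/\theta_j=O(B+K\log(1+T/B))$.

Apply Lemma 1 with $k$ the smaller of $J$ and the least $j$ such that $R_j\ge R(q)$. Then $q\le q_j$ for $k\le j<J$, and $Z_k=O(R(q))$. Also $T/n\le B$. This proves the bound. If $R(q)\le B+q$ throughout, then $K\log(1+T/B)\le K\int_0^Tdq/R(q)\le B$. ∎

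## Appendix B. Lower Bound Proofs

Fix a strategy that attains $R$. We use two tools.

**Padding.** Suppose that $S\le T/4$ and $\sum_{t\le S}(\ell_{t,i}-\frac12)^2\le q$ almost surely. Then
$$\mathbb E\sum_{t\le S}(\ell_{t,i_t}-\ell_{t,i})\le R(q). \tag{6}$$
To see this, give arm $i$ loss $1/2$ and all other arms loss $1$ after round $S$. Arm $i$ becomes the unique best arm, $Q_i\le q$, and the added regret is nonnegative. In the oblivious case $S$ is fixed and the losses are drawn independently of the learner, so we apply the guarantee to each realization and average. In the adaptive case $S$ may be a stopping time of the adversary.

**Testing.** Suppose that two environments differ only in that certain random signs have mean $\delta\in(0,1/2]$ under $\mathbb P_0$ and mean $-\delta$ under $\mathbb P_1$. Let $N$ count how many of these signs the learner observes. Let $Y\in[0,1]$ be a function of a record of the game that omits unobserved signs. Then
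$$4\delta^2\,\mathbb E_0N\ge2(\mathbb E_1Y-\mathbb E_0Y)^2,\qquad 4\delta^2\,\mathbb E_1N\ge\mathbb E_1Y\cdot\log\frac1{\mathbb E_0Y}-\log2. \tag{7}$$
Indeed, each observed sign contributes $\delta\log\frac{1+\delta}{1-\delta}\le4\delta^2$ to the relative entropy in either direction. By data processing, that relative entropy is at least the one between Bernoulli laws with means $\mathbb E_0Y$ and $\mathbb E_1Y$ (see Garivier et al., 2019). Pinsker's inequality gives the first bound. The second holds because binary entropy is at most $\log2$.

**Proof of (C1).** Under $\mathbb P_0$, let all losses be independent Bernoulli with mean $\beta=K/(4n)$. Under $\mathbb P_i$, replace the losses of arm $i$ by zeros, so that it is a best arm with $Q_i=0$. Let $Y_i$ be the fraction of rounds in which $i$ is played, and $N_i$ the number of queries to it.

The two runs can be coupled to agree until a loss of $1$ is observed on arm $i$. Hence $\mathbb E_iY_i\le\mathbb E_0Y_i+\beta\mathbb E_0N_i$. The right side averages over $i$ to at most $1/K+1/4\le3/4$. For some $i$, therefore,
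$$B\ge\beta T(1-\mathbb E_iY_i)\ge\frac{KT}{16n}\ge\frac K{16}. \tag{8}$$
∎

The next two proofs use *phases*. A phase with parameters $(L,\alpha,\delta)$ lasts $L$ rounds. Under $\mathbb P_0$, arm $1$ has loss $1/2$, and every other arm has loss $1/2+\alpha\sigma$ with independent signs $\sigma$ of mean $\delta$. We call $G=\alpha\delta L$ the *gap* of the phase.

**Proof of (C3).** Put $x=R(q)/\sqrt{qT}$, so that $KH(q)=nx^2$.

Suppose first that $x\ge1/256$. Then $H(q)\ge2^{-16}$, since $n\ge K$. By (8), $R(q)/B\le8nx$, so $\log(R(q)/B)\le8nx\le2048KH(q)$.

Now suppose that $x<1/256$. Then (8) forces $T>32$. Use one phase with $L=\lfloor T/4\rfloor$, $\alpha=\frac12\sqrt{q/T}$ and gap $G=8R(q)$, so that $\delta\le128x<1/2$. For $i\ge2$, let $\mathbb P_i$ reverse the bias of arm $i$. Let $Y_i$ be the fraction of the phase spent playing $i$, and $N_i$ the number of queries to it.

Applying (6) to arm $1$ and to arm $i$ gives
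$$\mathbb E_0Y_i\le\frac B{8R(q)}\le\frac18,\qquad \mathbb E_iY_i\ge\frac78 .$$
The first part of (7) gives $4\delta^2\mathbb E_0N_i\ge1$, and summing over $i$ gives $4\delta^2n\ge K-1$. The second part gives $4\delta^2n\ge\frac78\log(R(q)/B)$. Since $\delta^2n\le2^{14}KH(q)$, (C3) follows. ∎

**Proof of (C2).** For $j\ge1$, let $G_j=16\cdot17^jB$, and let $b_j$ be the length of the interval $\{q:17^{j-1}B\le R(q)<17^jB\}$. Then
$$\sum_jb_j=T,\qquad \int_0^T\frac{dq}{R(q)}\le272\sum_j\frac{b_j}{G_j}.$$
The indices with $G_j>T$ contribute at most $1$ to the last sum.

For the other indices, put $L_j=\lfloor(b_j+\sqrt{G_jT})/10\rfloor$. These lengths sum to at most $T/4$. By (8), $G_j\ge34$, so $L_j\ge(b_j+\sqrt{G_jT})/20$. Call such an index *used* if $b_jL_j\ge320G_j^2$. Each unused one has $b_j/G_j\le6400\sqrt{G_j/T}$, so together the unused ones contribute $O(1)$.

Run one phase for each used $j$, in increasing order, with length $L_j$, gap $G_j$ and
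$$\alpha_j^2=\frac{b_j}{80L_j}\le\frac14,\qquad \delta_j^2=\frac{80G_j^2}{b_jL_j}\le\frac14 .$$
Let $Y_{ij}$ be the fraction of phase $j$ spent playing arm $i\ge2$. By (6) for arm $1$,
$$\sum_{i,j}G_j\,\mathbb E_0Y_{ij}\le B. \tag{9}$$
In particular $\mathbb E_0Y_{ij}\le1/8$.

Let $\mathbb P_{ij}$ reverse the bias of arm $i$ in phase $j$ only. By the end of that phase, the squared deviations of arm $i$ from $1/2$ total at most $(b_1+\dots+b_j)/80$. At that argument $R$ is less than $G_j/16$. So (6) gives
$$G_j(1-\mathbb E_{ij}Y_{ij})-\sum_{k<j}G_k\le G_j/16 .$$
Since $\sum_{k<j}G_k\le G_j/16$, we get $\mathbb E_{ij}Y_{ij}\ge7/8$.

Every query is a play, so (7) gives $L_j\mathbb E_0Y_{ij}\ge1/(4\delta_j^2)$. Equivalently, $G_j\mathbb E_0Y_{ij}\ge b_j/(320G_j)$. By (9), $(K-1)\sum_{j\text{ used}}b_j/G_j\le320B$. Hence $K\int_0^Tdq/R(q)=O(B+K)$, which is $O(B)$ by (8). ∎

**Proof of Lemma 3.** Let $h=\max_kH(q_k)$. By (C3), we may assume that $m$ exceeds any fixed constant. We may also assume $h\le\log m$. From $H(q_1)\le h$, $q_1\le81^{1-m}T$ and (8),
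$$T\ge n\ge\frac{81^{m-1}K}{256\log m}. \tag{10}$$

*Parameters.* Call the integers $k\in[m/3,2m/3]$ *stages*. There are at least $m/4$ of them. Put
$$L=\Big\lfloor\frac T{200m}\Big\rfloor,\qquad \alpha_k=\sqrt{\frac{q_k}{2L}},\qquad \delta^2=\frac{128hKT}{nL},\qquad G_k=\alpha_k\delta L=8\sqrt{\frac{hKq_kT}n}.$$
For large $m$, (10) gives $L\ge T/(400m)$ and $\delta^2\le51200hKm/n\le1/4$. Every stage has $q_k\le81^{-m/3}T$, so $\alpha_k\le1/2$. Since $G_{k+1}\ge9G_k$ and $G_1\ge8B$, every stage satisfies
$$G_k\ge8R(q_k),\qquad \sum_{l<k}G_l\le\frac{G_k}8,\qquad G_k\ge mB,\qquad \sum_{l\le k}\alpha_l^2L\le q_k. \tag{11}$$

*The adversaries.* We describe the first $S_0=\lfloor T/4\rfloor$ rounds. Arm $1$ always has loss $1/2$. Each other arm passes through the stages in increasing order, and completes a stage after $L$ *live* rounds. In a live round of stage $k$, its loss is $1/2+\alpha_k\sigma$ for a fresh sign $\sigma$. In all other rounds its loss is $1/2$.

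Let $\Lambda_t^{ik}$ be the product of $(1-\delta\sigma)/(1+\delta\sigma)$ over the signs from stage $k$ of arm $i$ that the learner has observed by round $t$. While arm $i$ is in stage $k$, a fresh coin makes it live in round $t$ with probability
$$\frac1{1+\Lambda^{ik}_{t-1}} .$$
Under $\mathbb P_0$, all signs have mean $\delta$. Under $\mathbb P_{ik}$, the signs in stage $k$ of arm $i$ have mean $-\delta$ and nothing else changes.

Let $\mathcal F_t$ record the learner's random seed, its observations up to round $t$, and which arms were live up to round $t$. On $\mathcal F_t$, the density of $\mathbb P_{ik}$ with respect to $\mathbb P_0$ is exactly $\Lambda_t^{ik}$. In particular, $\Lambda^{ik}$ is a nonnegative $\mathbb P_0$-martingale with mean $1$.

*One alternative is rarely observed.* Let $I_t^{ik}$ indicate that arm $i$ is in stage $k$ and is queried in round $t$. This indicator is $\mathcal F_{t-1}$-measurable. The number $N_{ik}$ of observed signs from that stage satisfies
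$$\mathbb E_{ik}N_{ik}=\sum_t\mathbb E_{ik}\frac{I_t^{ik}}{1+\Lambda^{ik}_{t-1}}=\sum_t\mathbb E_0\frac{I_t^{ik}\Lambda^{ik}_{t-1}}{1+\Lambda^{ik}_{t-1}}\le\mathbb E_0\sum_tI_t^{ik}.$$
The right sides sum to at most $n$ over at least $Km/8$ pairs $(i,k)$. Fix a pair with $\mathbb E_{ik}N_{ik}\le8n/(Km)$. Then $4\delta^2\mathbb E_{ik}N_{ik}\le2\cdot10^6h$.

Suppose for contradiction that $2\cdot10^6h\le\frac18\log m-\log2$. By (7), every $\mathcal F_{S_0}$-measurable $Y\in[0,1]$ satisfies
$$\mathbb E_0Y\le1/m\quad\Longrightarrow\quad\mathbb E_{ik}Y\le1/8. \tag{12}$$

*The stage usually finishes.* The maximal inequality for nonnegative martingales gives $\mathbb P_0(\max_t\Lambda_t^{ik}\ge m)\le1/m$. By (12), this event has probability at most $1/8$ under $\mathbb P_{ik}$.

The two laws agree until arm $i$ begins stage $k$. In an earlier stage $l$, the wait for the next live round has conditional mean at most $1+\Lambda^{il}$, evaluated at the start of the wait. By optional stopping, each earlier stage takes at most $2L$ rounds in expectation.

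In stage $k$, each round with $\Lambda^{ik}_{t-1}<m$ is live with probability at least $1/(1+m)$. The expected number of such rounds is therefore at most $(1+m)L$.

These counts total at most $4mL\le S_0/10$ in expectation. If stage $k$ is unfinished at time $S_0$ and $\Lambda^{ik}$ has stayed below $m$, they account for all $S_0$ rounds. By Markov's inequality, the stage finishes with $\mathbb P_{ik}$-probability at least $1-\frac18-\frac1{10}\ge\frac34$.

*The learner misses the gain.* Let $LY$ be the number of live rounds of this stage in which arm $i$ is played. Under $\mathbb P_0$, (6) for arm $1$ gives $G_k\mathbb E_0Y\le B$. By (11) and (12), $\mathbb E_{ik}Y\le1/8$.

Now apply (6) to arm $i$ under $\mathbb P_{ik}$, stopping at the end of the stage or at $S_0$, whichever comes first. All other arms have conditional mean loss at least $1/2$. So (11) gives
$$R(q_k)\ge G_k\Big(\frac34-\frac18\Big)-\frac{G_k}8=\frac{G_k}2\ge4R(q_k),$$
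which is a contradiction. Hence $h=\Omega(\log m)$. ∎

**Proof of Theorem 4.** Only (C4) remains. Let $z_s=81^{-s}T$ for $s\ge1$. For $q\in[z_s,81z_s]$, monotonicity of $R$ gives $H(q)\ge H(z_s)/81$. The values $H(z_s)$ tend to infinity, and by Lemma 3 the $m$th smallest is at least $c_1\log(m+1)$. For $c\le c_1/324$, therefore,
$$\int_0^Te^{-H(q)/c}\,\frac{dq}q\le\log81\sum_{m\ge1}(m+1)^{-4}<1.\qquad∎$$

## Appendix C. Proofs for Section 5

**Proof of Corollary 5.** Suppose that a strategy has regret at most $V$ whenever $Q^*\le q_0$. It attains the profile equal to $V$ on $[0,q_0]$ and to $\max\{V,T\}$ beyond. Conditions (C1) and (C3) give $V=\Omega(M(q_0))$.

For the upper bound, let $B=2(M(q_0)+K\log T)$ and $\bar q=\max\{q_0,B\}$. Take $R(q)=B$ for $q\le\bar q$ and $R(q)=q$ for $q>\bar q$. Then (C1) holds, and $nB^2/(KT)\ge2\bar q$.

It follows that $H(q)\ge2\bar q/q$ on the first range and $H(q)\ge2q/B$ on the second. This gives (C3), and it bounds the integral in (C4) by $2\int_2^\infty e^{-v}\,dv/v<1$. Finally, $K\int_0^Tdq/R(q)\le K\bar q/B+K\log T\le B$. Theorem 2 now applies. ∎

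**Proof of Corollary 6.** Let $R=\rho M$, $q_*=KT/n$ and $N=n/K=T/q_*$. Then
$$B=\rho q_*,\qquad H(q)=\rho^2\big(1+\sqrt{q_*/q}\big)^2,\qquad R(T)/B=1+\sqrt N .$$
Up to universal constants, the four conditions read as follows.

- (C1) says $\rho\gtrsim1$.
- Since $\frac12\sqrt{Kn}\le K\int_0^Tdq/M(q)\le2\sqrt{Kn}$, (C2) says $\rho^4\gtrsim n^3/(KT^2)$.
- Since $H\ge\rho^2$ and $H(T)\le4\rho^2$, (C3) says $\rho^2\gtrsim1+(\log N)/K$.
- The integral in (C4) is at least $e^{-4\rho^2/c}\log N$. For $c=1$ and $\rho\ge1$, it is at most $e^{-\rho^2}(1+\log N)$. So, given (C1), condition (C4) says $\rho^2\gtrsim\log(1+\log N)$.

Theorem 4 gives the lower bounds. For the upper bound, take $\rho$ to be a sufficiently large constant times the stated expression, and apply Theorem 2. Since $N\le\rho^4(T/n)^2$, the additive term is at most
$$K\log(1+N)\le K\log(1+\rho^4)+2K\log(T/n)=O(\rho KT/n).\qquad∎$$

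**Proof of Corollary 7.** For any $\eta\in(0,1]$, let $B=\frac K\eta\big(\frac Tn+\log(1+\eta^2T/K)\big)$ and $R(q)=B+\eta q$. Condition (C1) is clear. Condition (C2) holds because
$$K\int_0^T\frac{dq}{R(q)}=\frac K\eta\log\Big(1+\frac{\eta T}B\Big)\le B .$$
With $v=\eta q/B$, we have $H(q)\ge(1+v)^2/v=2+v+1/v$, which gives (C3) and (C4). Theorem 2 yields regret at most $C(B+\eta q)$ for a universal $C\ge1$. Replacing $\eta$ by $\eta/C$ proves the upper bound.

Conversely, suppose that $B+\eta q$ is attained. Condition (C3) at $q=cKT/(4n\eta^2)\le T$ gives $B\ge cKT/(4n\eta)$. Put $z=\eta B/K$ and $X=\eta^2T/K$. Condition (C2) says $z\ge c\log(1+X/z)$. Hence
$$\log(1+X)\le\log(1+X/z)+\log(1+z)\le(1+1/c)\,z .$$
Combining these two lower bounds on $B$ completes the proof. ∎
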